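# Generative Bayesian optimization under noise: the limits of forward-KL training on all past data

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative Bayesian optimization (GenBO) samples candidates from a generative model trained directly on the utilities of noisy observations. We study how far a better utility can improve its forward-KL variant, trained on all past data with a uniform prior and no importance weights. Our test problem is to match a hidden word of length $M$ over a fixed alphabet, using a mean-field model, under Gaussian noise of variance $\sigma^2$. Reaching simple regret $\varepsilon$ takes $\exp(\Theta(\sigma^2/\varepsilon))$ evaluations when $\sigma^{4/3}\le\varepsilon\le c\min\{M,\sigma^2/\log M\}$, for a small constant $c$. The lower bound holds for every batch size and all non-negative, non-decreasing utilities, even if they are chosen adaptively with knowledge of the objective. At $\sigma=\sqrt M$, finding the word takes $\exp(\tilde\Theta(M^{1/3}))$ evaluations, whereas polynomially many suffice if old batches are discarded. These lower bounds follow from a general logarithmic limit on progress, which applies when the noise is large relative to the spread of the proposals and the model does not extrapolate beyond its weighted data.

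## 1 Introduction

Bayesian optimization (BO) usually handles noise through a surrogate model, which pools observations before any decision is made. Oliveira, Steinberg & Bonilla (2025) proposed generative BO (GenBO), which removes this step. Each observation is converted into a utility, a generative model is trained on these utilities, and the next batch is sampled from the model. The method is simple and scales to large batches on combinatorial domains.

Their analysis bounds the error in approximating a fixed target distribution. To make the proposals concentrate at the optimum, they suggest dropping the importance weights from the KL losses, and they leave regret rates open. They also identify the choice of utility as needing further theory. That choice is very wide, since utilities and thresholds may depend on the data and all past observations are relabeled in every round. A negative result for one schedule would therefore say little about the method.

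In this paper we prove a lower bound that covers all non-negative, non-decreasing utilities at once, for the forward-KL loss without importance weights. The obstruction is that such a utility cannot rank a new observation above an old one that received a higher value by luck. Lucky observations accumulate, and each further improvement requires a multiplicative increase in the amount of data. For a mean-field model on a noisy word-matching problem, we show that the resulting exponent is tight up to a constant over the range stated in the abstract. We also show that the same loss needs only polynomially many evaluations when it is restricted to the latest batch.

## 2 Background

We wish to maximize $f:\mathcal X\to\mathbb R$ using $N$ evaluations, including any initial data. Let $\mathcal F_i$ be the history after $i$ evaluations, and write $\mathbb E_i$ and $\mathbb P_i$ for conditioning on it. The algorithm draws $x_i$ from an $\mathcal F_{i-1}$-measurable proposal $q_{i-1}$ and observes
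$$y_i=f_i+\epsilon_i,\qquad f_i:=f(x_i).$$
The noise terms are identically distributed, $\epsilon_i$ is independent of $(\mathcal F_{i-1},x_i)$, and $\mathbb E_{i-1}f_i$ is finite. The simple regret is $r_N:=\max f-\max_{i\le N}f_i$. Cumulative regret is at least $Nr_N$.

**Forward-KL GenBO.** With a uniform prior $p_0$ and no importance weights, GenBO refits its proposal after $n$ evaluations as
$$q_n\in\operatorname*{argmin}_{q\in\mathcal Q}\;R_n(q)-\sum_{i=1}^n u_n(y_i)\log q(x_i).\tag{1}$$
Between refits the proposal is unchanged. We call a run *admissible* if every $u_n$ is non-negative and non-decreasing. Utilities, refit times and regularization strengths may depend arbitrarily on the history and on $f$. This includes probability of improvement, expected improvement and its soft version, under any threshold schedule, as well as exponential and rank-based weights.

**Importance weights.** The weighted loss multiplies the $i$th term by $p_0(x_i)/q_{i-1}(x_i)$. Assumption 4 of Oliveira et al. (2025) bounds this ratio below by a constant $b_w$, which forces $q_{i-1}\le p_0/b_w$. Any set $S$ is then hit with probability at most $Np_0(S)/b_w$, which is the bound for random search up to that constant. We therefore study the unweighted loss (1).

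**Word matching.** Let $\mathcal X=\mathcal V^M$, with $M\ge2$ and $v:=|\mathcal V|\ge2$, and let $f(x)$ count the positions where $x$ agrees with a hidden word $x^*$. This is a Hamming-distance version of the `ALOHA` task of Oliveira et al. (2025), known as OneMax when $v=2$. As in that task, the model is mean-field: $q=\prod_m q_m$ with $q_m=\operatorname{softmax}(\theta_m)$. The initial proposal is $p_0$. We allow two kinds of regularizer.

1. *KL or none:* $R_n(q)=\lambda_n\mathrm{KL}(p_0\|q)$ with $\lambda_n\ge0$. Zero probabilities are allowed, and $q_n:=p_0$ if (1) vanishes identically.
2. *Weight decay:* $R_n=\lambda_n\|\theta-\theta_0\|_2^2$ or $R_n=\lambda_n\exp\|\theta-\theta_0\|_2^2$, with $\lambda_n>0$ and $\|\theta_0\|_\infty\le1$. These are the two forms of penalty used in the GenBO experiments.

## 3 A general limit on utility-weighted training

We first replace the choice of utility by a single quantity that dominates every choice.

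**Levels.** Fix a baseline $\ell_0\in\mathbb R$. The *level* $\ell_n$ is the maximum of $\ell_0$ and all averages of $f_i$ over non-empty sets of the form $\{i\le n':y_i\ge\tau\}$, with $n'\le n$ and $\tau\in\mathbb R$. It is non-decreasing in $n$. On finitely many observations, a non-negative, non-decreasing $u$ is a non-negative combination of threshold indicators. Hence
$$\sum_{i\le n'}u(y_i)(f_i-\ell_n)\le0\qquad\text{for all }n'\le n.\tag{2}$$

**Regularity assumptions.** Let $G(t):=\mathbb P(\epsilon_i\ge t)$. Define the excess $D_i:=f_i-\ell_{i-1}$ and the mean shortfall $d_i:=\max\{0,-\mathbb E_{i-1}D_i\}$.

**Assumption 1 (Noise).** For some $\beta>0$, we have $G(t+h)\ge e^{-\beta h}G(t)$ for all $t\in\mathbb R$ and $h\ge0$.

**Assumption 2 (Proposals).** For some $s>0$, on every history,
$$\mathbb E_{i-1}e^{D_i/s}\le e^{1-d_i/(2s)}.$$

Assumption 1 bounds the hazard rate of the noise. It holds for Laplace, logistic and Student noise. Assumption 2 holds whenever $f$ is $s^2$-sub-Gaussian under $q_{i-1}$ with mean at most $\ell_{i-1}+s/2$. By (2), the mean condition is met by any model that reproduces the utility-weighted average of $f$. An example is an exponential family fitted by weighted maximum likelihood, when $f$ is affine in its sufficient statistics.

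**Theorem 1.** *Let Assumptions 1 and 2 hold with $\beta s\le10^{-5}$. For any $N\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\max_{i\le N}f(x_i)\le\ell_0+C_0\,s\log(2N/\delta),$$
*where $C_0$ is an absolute constant.*

The Gaussian hazard rate is unbounded, but only a bounded part of its range is seen in $N$ draws.

**Corollary 1.** *Let Assumption 2 hold, let the noise be $\mathcal N(0,\sigma^2)$, and set $\Lambda:=\log(4N/\delta)$. If $s^2\Lambda\le10^{-11}\sigma^2$, then $\max_{i\le N}f(x_i)\le\ell_0+C_0s\Lambda$ with probability at least $1-\delta$.*

**Overview.** The proof, in Appendix A, tracks the *inertia* of the data,
$$I_n:=\inf_{\tau\in\mathbb R}\frac{1+\#\{i\le n:y_i\ge\tau\}}{G(\tau-\ell_n)}.$$
This measures how many fresh samples at the current level are needed to rival the stored observations at the most favorable threshold. We divide the run into epochs. A typical epoch multiplies the inertia by a constant and raises the level by $O(s)$. Raising the level by $h$ divides the inertia by at most $e^{\beta h}$, so the inertia grows geometrically when $\beta s$ is small. Since $I_n\le n+1$, there is time for only $O(\log N)$ epochs.

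## 4 Theoretical analysis of word matching

We now consider word matching with the mean-field model and $\mathcal N(0,\sigma^2)$ noise. Set $M_0:=M$ for KL or no regularization, and $M_0:=M/\log M$ for weight decay. Proofs are in Appendices B and C.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $\delta\in(0,1)$, $\Lambda:=\log(4N/\delta)$ and*
$$C\Lambda^2\le\varepsilon\le c\min\{M_0,\;\sigma^2/\Lambda\}.$$
*Then every admissible run has $r_N>\varepsilon$ with probability at least $1-\delta$.*

When this range is non-empty and $\sigma^2/\Lambda\le M_0$, the simple regret is thus at least of order $\sigma^2/\log N$, for fixed $\delta$. The next result attains that rate. In the rest of this section, constants may depend on $v$.

**Theorem 3.** *Let $0<\sigma\le M$ and $N\ge M^C$, and set $\bar\kappa:=\max\{1,\sigma^2/\log N\}$. There are a batch size and a fixed positive, increasing utility, depending only on $(M,v,\sigma,N)$, for which unregularized GenBO satisfies*
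$$r_N\le C\bar\kappa\,N^{-c/\sqrt{\bar\kappa}}$$
*with probability at least $1-N^{-1/4}$.*

**Optimality.** Let $N_*(\varepsilon)$ be the smallest budget with which some admissible run, with KL or no regularization, achieves $r_N\le\varepsilon$ with probability at least $1/2$.

**Corollary 2.** *(a) If $\sigma^{4/3}\le\varepsilon\le c\min\{M,\sigma^2/\log M\}$, then*
$$\log N_*(\varepsilon)=\Theta(\sigma^2/\varepsilon).$$
*(b) If $C(\log M)^{3/2}\le\sigma\le M^{3/4}$, then*
$$c\,\sigma^{2/3}\le\log N_*(0)\le C(\sigma\log\sigma)^{2/3}.$$

Noise of size $\sigma=\log^2M$ already rules out finding the word with a polynomial budget. At $\sigma=\sqrt M$, the noise is comparable to the standard deviation of $f$ under the prior, and the required budget is $\exp(\tilde\Theta(M^{1/3}))$.

**Discarding old data.** Oliveira et al. (2025) regard the use of all past data as an advantage over CbAS (Brookes et al., 2019), which trains on the latest batch. For the loss (1) under noise, keeping old data can instead cost a superpolynomial factor.

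**Proposition 1.** *Restrict the sum in (1) to the latest batch and use no regularizer. For a suitable batch size and a fixed positive, increasing utility, the algorithm samples $x^*$ within $\operatorname{poly}(M,1+\sigma)$ evaluations with probability at least $0.9$.*

## 5 Related work

**Theory of generative optimization.** Štrupl et al. (2022) prove convergence of reward-weighted regression with exact on-policy expectations. Oliveira (2026) obtains sublinear regret for randomized regression surrogates on finite domains and leaves time-varying utilities open. Fackeldey & Schütte (2026) give hitting-time upper bounds for generative selection and show that excess memory can slow convergence. They handle noise through repeated evaluations. We know of no earlier lower bound that is uniform over adaptive monotone utilities.

**Noisy evolutionary search.** Mean-field GenBO is an estimation-of-distribution algorithm with an archive. Friedrich et al. (2017) show that the compact genetic algorithm, which has no archive, solves noisy OneMax in polynomial time for polynomial noise variance. Proposition 1 is the analogue of that result and serves here only as a comparison. Their lower bound concerns a mutation-only algorithm with re-evaluation and $\sigma^2\ge M^3$. Ours applies to a class that includes recombination, and it is superpolynomial already for polylogarithmic variance.

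**Overvalued observations.** The effect of retaining a lucky evaluation is well known. Arnold & Beyer (2002) analyze it for the $(1+1)$ evolution strategy, and Sudholt & Thyssen (2012) for an ant colony optimizer. Antipov & Doerr (2025) show that omitting re-evaluations can also help, under a different noise model. Park et al. (2015) find a related transition between logarithmic and linear progress, governed by exponential tails, for adaptive walks. These works follow specific algorithms that retain best-so-far solutions. The inertia argument controls all thresholds of a growing dataset simultaneously.

## 6 Conclusion

On noisy word matching with a mean-field model, no monotone utility improves the exponent $\sigma^2/\varepsilon$ of forward-KL GenBO in the range of Corollary 2, and one fixed utility attains it. Better performance there requires a change to the method, such as forgetting old data.

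Several questions remain. The constants are far from optimized, so the bounds make no numerical prediction at the sizes of current benchmarks. Corollary 2(b) has a gap of $(\log\sigma)^{2/3}$ in the exponent. We do not cover preference losses, the balanced KL loss, informative priors or sharpened sampling. Transformer proposals are covered only when they satisfy Assumption 2.

## References

- Antipov, D. & Doerr, B. (2025). Evolutionary algorithms are significantly more robust to noise when they ignore it. *IJCAI*. arXiv:2409.00306.
- Arnold, D. V. & Beyer, H.-G. (2002). Local performance of the (1+1)-ES in a noisy environment. *IEEE Trans. Evol. Comput.*
- Brookes, D., Park, H. & Listgarten, J. (2019). Conditioning by adaptive sampling for robust design. *ICML*.
- Fackeldey, K. & Schütte, C. (2026). Closed-loop generative selection: convergence, memory, and noisy oracles. arXiv:2607.22211.
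- Friedrich, T., Kötzing, T., Krejca, M. S. & Sutton, A. M. (2017). The compact genetic algorithm is efficient under extreme Gaussian noise. *IEEE Trans. Evol. Comput.* Earlier version: arXiv:1502.02793.
- Oliveira, R. (2026). Kernel-based guarantees for nonlinear parametric models in Bayesian optimization. arXiv:2605.13160.
- Oliveira, R., Steinberg, D. M. & Bonilla, E. V. (2025). Generative Bayesian optimization: generative models as acquisition functions. arXiv:2510.25240.
- Park, S.-C., Szendro, I. G., Neidhart, J. & Krug, J. (2015). Phase transition in random adaptive walks on correlated fitness landscapes. *Phys. Rev. E*.
- Štrupl, M., Faccio, F., Ashley, D. R., Srivastava, R. K. & Schmidhuber, J. (2022). Reward-weighted regression converges to a global optimum. *AAAI*.
- Sudholt, D. & Thyssen, C. (2012). A simple ant colony optimizer for stochastic shortest path problems. *Algorithmica*.
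- Wright, S. (1937). The distribution of gene frequencies in populations. *PNAS*.

## A The general lower bound

### A.1 Main definitions

We work under the hypotheses of Theorem 1. Assumption 1 makes $G$ positive and continuous, and we set $G(-\infty):=1$. Write $z^\pm:=\max\{\pm z,0\}$ and
$$\omega_i:=e^{-\beta d_i},\qquad K_n(\tau):=\#\{i\le n:y_i\ge\tau\},\qquad \Psi_n:=\log I_n+\beta(\ell_n-\ell_0).$$
The weight $\omega_i\in(0,1]$ is $\mathcal F_{i-1}$-measurable. Also $1\le I_n\le n+1$ and $\Psi_0=0$. For $n\ge\nu$, Assumption 1 gives $G(\tau-\ell_n)\le e^{\beta(\ell_n-\ell_\nu)}G(\tau-\ell_\nu)$, so
$$\Psi_n\;\ge\;\beta(\ell_\nu-\ell_0)+\log\inf_\tau\frac{K_n(\tau)+1}{G(\tau-\ell_\nu)}\;\ge\;\Psi_\nu.\tag{3}$$

**Epochs.** Let $H:=7260$, so that $\beta Hs\le1/4$. For an epoch starting at a stopping time $\nu<N$, write $\ell:=\ell_\nu$ and $I:=I_\nu$. The epoch *ends* at the first $n\in(\nu,N]$ such that
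$$\text{(i) }\ \ell_n>\ell+Hs\qquad\text{or}\qquad\text{(ii) }\sum_{\nu<i\le n}\omega_i\ge80I.$$
Let $\nu'$ be this time, or $N$ if the epoch does not end. The first epoch starts at $0$, and each later one starts when its predecessor ends. By construction,
$$\ell\le\ell_{i-1}\le\ell+1/\beta\quad(\nu<i\le\nu'),\qquad\sum_{\nu<i\le\nu'}\omega_i\le81I.\tag{4}$$
The *gain* of the epoch is $\Delta:=\ell_{\nu'}-\ell$. The epoch is *bad* if it ends with $\Psi_{\nu'}<\Psi_\nu+1$. Finally, set
$$V(\tau):=\sum_{\nu<i\le\nu'}D_i^+\,\mathbb I[y_i\ge\tau].$$

### A.2 Auxiliary results

**Lemma 1.** *On the event $\nu<i\le\nu'$, for any $\mathcal F_\nu$-measurable $\tau\in[-\infty,\infty)$,*
$$\mathbb P_{i-1}(y_i\ge\tau)\ge\tfrac12\omega_iG(\tau-\ell),\tag{5}$$
$$\mathbb E_{i-1}\exp\Big(\frac{D_i^+\mathbb I[y_i\ge\tau]}{2s}\Big)\le1+e^2\omega_iG(\tau-\ell).\tag{6}$$

*Proof.* Given the past and $x_i$, the event $y_i\ge\tau$ has probability $G(\tau-f_i)$. By (4) and Assumption 1,
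$$e^{-\beta D_i^-}G(\tau-\ell)\le G(\tau-f_i)\le e^{1+\beta D_i^+}G(\tau-\ell).$$
Since $z^+\le e^{z-1}$, Assumption 2 gives $\mathbb E_{i-1}D_i^+\le s$, and hence $\mathbb E_{i-1}D_i^-\le s+d_i$. Jensen's inequality and $e^{-\beta s}\ge1/2$ now give (5).

For (6), we use $\beta\le1/(2s)$ twice:
$$\mathbb E_{i-1}\big[(e^{D_i^+/(2s)}-1)G(\tau-f_i)\big]\le e\,G(\tau-\ell)\,\mathbb E_{i-1}e^{D_i/s}\le e^2\omega_iG(\tau-\ell).\qquad\square$$

The next lemma is deterministic. It accounts for the feedback from the level to the proposals within an epoch.

**Lemma 2.** *We have $\Delta\le3S$, where $S:=\sup_\tau V(\tau)/(K_\nu(\tau)+1)$.*

*Proof.* Suppose the level rises at time $n\in(\nu,\nu']$. The average that attains $\ell_n$ must involve observation $n$. So there is a threshold $\tau\le y_n$, which we call the witness, such that
$$\sum_{i\le n}\mathbb I[y_i\ge\tau](f_i-\ell_n)=0.$$
By (2), the terms with $i<n$ have a non-positive sum. Thus $f_n\ge\ell_n$, and
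$$\ell_n-\ell_{n-1}\le D_n^+.\tag{7}$$
Also by (2), the terms with $i\le\nu$ sum to at most $-(\ell_n-\ell)K_\nu(\tau)$. The remaining terms sum to at most $V(\tau)$, because $f_i-\ell_n\le D_i$. Hence
$$(\ell_n-\ell)K_\nu(\tau)\le V(\tau).\tag{8}$$

Consider the last rise whose witness has $K_\nu(\tau)\ge1$, if there is one. By (8), the gain up to and including that rise is at most $2S$. All remaining rises have witnesses with $K_\nu(\tau)=0$. If $\tau_*$ is the smallest of these witnesses, (7) bounds the total of these rises by $V(\tau_*)\le S$. $\square$

**Lemma 3.** *Conditionally on $\mathcal F_\nu$:*

*(a) $\mathbb P\big(\Delta>12s(600+z)\big)\le2e^{-z}$ for all $z\ge0$;*

*(b) the epoch is bad with probability at most $1/30$.*

*Proof.* (a) By (6), the process
$$\exp\sum_{\nu<i\le n}\Big(\frac{D_i^+\mathbb I[y_i\ge\tau]}{2s}-e^2\omega_iG(\tau-\ell)\Big),$$
stopped at $\nu'$, is a supermartingale. Using (4) and $81e^2<600$, we obtain
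$$\mathbb E_\nu e^{V(\tau)/(2s)}\le e^{600\,IG(\tau-\ell)}.\tag{9}$$

For integers $k\ge0$, let $\tau_k:=\inf\{\tau:IG(\tau-\ell)\le2^k\}$, possibly $-\infty$. By continuity, $IG(\tau_k-\ell)\le2^k$. Given $\tau$, take the least $k\ge0$ with $IG(\tau-\ell)\le2^k$. Then $V(\tau)\le V(\tau_k)$, and the definition of $I$ gives
$$K_\nu(\tau)+1\ge\max\{1,IG(\tau-\ell)\}\ge2^{k-1}.$$
Lemma 2 therefore yields $\Delta\le6\sup_k2^{-k}V(\tau_k)$. By (9) and Markov's inequality,
$$\mathbb P_\nu\big(V(\tau_k)>2s\,2^k(600+z)\big)\le e^{-2^kz}.$$
The claim follows from $\min\{1,\sum_{k\ge0}e^{-2^kz}\}\le2e^{-z}$.

(b) Since $H=12\cdot605$, part (a) shows that (i) occurs with probability at most $2e^{-5}$.

For each $k\ge0$ with $2^k<eI$, choose $t_k$ with $eIG(t_k-\ell)=2^k$. Let $K'_k$ count the observations of the epoch with $y_i\ge t_k$. By (5),
$$\mathbb E_{i-1}e^{-\mathbb I[y_i\ge t_k]}\le\exp\big(-\tfrac14\omega_iG(t_k-\ell)\big).$$
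Optional stopping gives
$$\mathbb E_\nu\exp\Big(-K'_k+\tfrac14G(t_k-\ell)\sum_{\nu<i\le\nu'}\omega_i\Big)\le1.$$
Under (ii), the second term in the exponent is at least $(20/e)2^k\ge7\cdot2^k$. So the probability that (ii) holds and $K'_k<2^{k+1}$ for some $k$ is at most $\sum_ke^{-5\cdot2^k}\le2e^{-5}$.

Suppose now that $K'_k\ge2^{k+1}$ for every such $k$. We claim that $K_{\nu'}(\tau)+1\ge eIG(\tau-\ell)$ for all $\tau$. This is trivial if the right side is at most $1$. Otherwise the right side lies in some interval $(2^k,2^{k+1}]$, so $\tau<t_k$ and $K_{\nu'}(\tau)\ge K'_k\ge2^{k+1}$. The claim and (3) give $\Psi_{\nu'}\ge\Psi_\nu+1$.

The epoch is therefore bad with probability at most $4e^{-5}<1/30$. $\square$

### A.3 Main results

*Proof of Theorem 1.* Let $L:=\lfloor4\log(N+1)+\log(4/\delta)\rfloor+1$, and let $\Delta_1,\dots,\Delta_L$ be the gains of the first $L$ epochs. An epoch that never starts has zero gain and is not bad.

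By Lemma 3(b) and a union bound over subsets, at least half of these epochs are bad with probability at most $2^L30^{-L/2}\le e^{-L}$.

Put $\xi_j:=(\Delta_j/(12s)-600)^+$. By Lemma 3(a), the conditional expectation of $e^{\xi_j/2}$ at the start of epoch $j$ is at most $3$. Hence
$$\mathbb P\Big(\sum_{j\le L}\Delta_j>HsL\Big)\le\mathbb P\Big(\sum_{j\le L}\xi_j>5L\Big)\le(3e^{-5/2})^L\le e^{-L}.$$

With probability at least $1-2e^{-L}\ge1-\delta/2$, neither event occurs. In that case, if the $L$th epoch ended at a time $n\le N$, then (3) would give
$$L/2\le\Psi_n\le\log(N+1)+\beta HsL\le\log(N+1)+L/4,$$
contradicting the choice of $L$. So the first $L$ epochs cover the run, and $\ell_N\le\ell_0+HsL$.

Finally, Assumption 2 and a union bound give $\max_iD_i\le s(1+\log(2N/\delta))$ with probability at least $1-\delta/2$. Since $f_i\le\ell_N+D_i$ and $L\le8\log(2N/\delta)$, the result follows. $\square$

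*Proof of Corollary 1.* Let $z:=\sqrt{2\Lambda}\ge1$ and $\beta:=3\sqrt\Lambda/\sigma$. The Gaussian hazard rate is increasing. By the standard Mills ratio bound, it is at most $(z+1/z)/\sigma\le\beta$ on $(-\infty,\sigma z]$.

Whenever $\epsilon_i>\sigma z$, replace $\epsilon_i$ by $\sigma z$ plus an independent exponential variable of rate $\beta$. The modified noise satisfies Assumption 1, and $\beta s\le10^{-5}$. The original and modified runs coincide except with probability at most $Ne^{-\Lambda}=\delta/4$. Apply Theorem 1 to the modified run with $\delta/2$ in place of $\delta$. $\square$

## B The lower bound for word matching

Under a mean-field proposal, the number of mismatches $J:=M-f(x)$ is a sum of independent Bernoulli variables. If its mean is $\bar r$, then
$$\log\mathbb Ee^{t(\bar r-J)}\le\bar r(e^{-t}-1+t)\le\bar rt^2/2\qquad(t\ge0).\tag{10}$$
Throughout this section, $\ell_0:=M-2\varepsilon$ and $s:=\sqrt{2\varepsilon}\ge1$.

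**Lemma 4.** *If $\varepsilon\le cM_0$ for a small absolute constant $c$, every admissible run satisfies $\mathbb E_{q_n}f\le\ell_n+1/2$ for all $n$.*

*Proof.* The uniform proposal has mean $M/v\le\ell_0$. Since levels do not decrease, it remains to consider refit times. Let $W:=\sum_{i\le n}u_n(y_i)$. If $W>0$, let $p_m$ be the utility-weighted letter distribution at position $m$. A star denotes the entry of a vector at the correct letter $x_m^*$. Then $\mathbb E_qf=\sum_mq_m^*$, and (2) gives $\sum_mp_m^*\le\ell_n$.

With KL or no regularization, $q_m$ is a mixture of $p_m$ and the uniform distribution, with weights that do not depend on $m$. The claim follows.

With weight decay, put $\phi:=\theta-\theta_0$. Stationarity of (1) reads
$$W(q_m-p_m)+\lambda'\phi_m=0\qquad\text{for all }m,$$
with a common $\lambda'>0$. The first term is absent if $W=0$. Summing over letters shows that the entries of each $\phi_m$ sum to zero. We may assume $\mathbb E_qf>\ell_0$, so that at most $200\varepsilon$ positions have $q_m^*<0.99$. We use two observations.

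- If $q_m^*\ge0.99$, the correct logit exceeds every other logit by more than $4$. So $\phi_m^*$ exceeds every other entry of $\phi_m$ by at least $2$, which gives $\phi_m^*\ge2(v-1)/v\ge1$. Such a position exists, so $\phi\ne0$ and $W>0$.
- By the AM–GM inequality, $q_m^*\le e^{2+\phi_m^*}/2$. Positions with $\phi_m^*\le-2-\log M$ therefore contribute at most $1/2$ in total to $\sum_m(q_m^*-p_m^*)$.

Using stationarity at all other positions, we get
$$\sum_m(q_m^*-p_m^*)\le\frac12+\frac{\lambda'}W\big[200\varepsilon(2+\log M)-(M-200\varepsilon)\big].$$
The bracket is non-positive when $\varepsilon\le cM/\log M$. $\square$

*Proof of Theorem 2.* Let $\mu:=\mathbb E_{i-1}f_i$. Lemma 4 gives $\mu-\ell_{i-1}\le1/2-d_i$. Moreover, $M-\mu\le M-\ell_{i-1}+d_i\le s^2+d_i$. By (10) and $s\ge1$,
$$\log\mathbb E_{i-1}e^{D_i/s}\le\frac{1/2-d_i}s+\frac{s^2+d_i}{2s^2}\le1-\frac{d_i}{2s}.$$
So Assumption 2 holds. For small $c$ we also have $s^2\Lambda\le10^{-11}\sigma^2$. Corollary 1 then gives, with probability at least $1-\delta$,
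$$r_N\ge2\varepsilon-C_0\sqrt{2\varepsilon}\,\Lambda.$$
This exceeds $\varepsilon$ when $C>2C_0^2$. $\square$

## C The upper bounds

### C.1 Main definitions

Let $A:=28\sqrt v$. For a parameter $\kappa\ge A^2$, define
$$b(y):=\frac A{\sqrt{\max\{\kappa,M-y\}}},\qquad u(y):=\exp\int_M^yb(z)\,\mathrm dz,\qquad\gamma(r):=2\sqrt{\frac v{\max\{\kappa,r\}}}.$$
The slope $b$ is non-decreasing and at most $A/\sqrt\kappa\le1$, so $u$ is increasing and convex. Set
$$\Gamma:=(1+e^{8A^2})(1+e^{2A^2\sigma^2/\kappa}),\qquad\gamma_*:=\gamma(M),\qquad\eta:=\frac{\gamma_*^2}{8vM}.$$

We describe a proposal by its mismatch probabilities $\rho\in[0,1]^M$. Write $\bar r:=\sum_m\rho_m$, $Z(\rho):=\mathbb Eu(y)$ and $g_m:=-\partial\log Z/\partial\rho_m$. Let $\tilde\rho_m:=\mathbb E[u(y)\mathbb I[x_m\ne x_m^*]]/Z$.

### C.2 Auxiliary results

The identity in the next lemma is the haploid form of Wright's (1937) selection formula.

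**Lemma 5.** *For every $\rho$ and $m$,*
$$\tilde\rho_m=\rho_m-\rho_m(1-\rho_m)g_m,\qquad\gamma(\bar r)\le g_m\le2,\qquad\mathbb Eu(y)^2\le\Gamma Z^2.$$

*Proof.* Let $y'$ be an observation with position $m$ forced to be correct. Put $Z_+:=\mathbb Eu(y')$ and $Z_-:=\mathbb Eu(y'-1)$. Then
$$Z=(1-\rho_m)Z_++\rho_mZ_-,\qquad g_m=\frac{Z_+-Z_-}Z,\qquad\tilde\rho_m=\frac{\rho_mZ_-}Z,$$
which gives the identity. Since $b\le1$, we have $Z_+\le eZ_-$ and $g_m\le e-1$.

Next, $u(y)-u(y-1)\ge u(y)b(y-1)/2$. Both $u$ and $b$ are non-decreasing, so Chebyshev's association inequality and $Z\le Z_+$ give $g_m\ge\mathbb Eb(y'-1)/2$. With probability at least $1/4$, the noise is non-negative and there are at most $2\bar r$ mismatches. On that event, $M-(y'-1)\le3\max\{\kappa,\bar r\}$. Hence
$$g_m\ge\frac A{8\sqrt{3\max\{\kappa,\bar r\}}}\ge\gamma(\bar r).$$

Finally, $Z\ge u(M-\bar r)$ by Jensen's inequality. For $y=M-J+\epsilon$, integrating $b$ gives
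$$\log\frac{u(y)}{u(M-\bar r)}\le\frac A{\sqrt\kappa}\,\epsilon^++\frac{2A(\bar r-J)^+}{\sqrt{\bar r}},$$
where the last term is zero if $\bar r=0$. The second-moment bound follows from independence, the inequality $e^{z^+}\le1+e^z$, and (10). $\square$

Now run $T$ batches of size $B$. Batch $t$ is drawn with mismatch probabilities $\rho_t$, starting from $\rho_{1,m}=1-1/v$. Let $U_t$ be its average utility and $\hat\rho_t$ its vector of utility-weighted mismatch frequencies. Without regularization,
$$\rho_{t+1}=(1-\alpha_t)\rho_t+\alpha_t\hat\rho_t.$$
Training on all data gives $\alpha_t=U_t/W_t$, where $W_t:=\sum_{j\le t}U_j$. Training on the latest batch gives $\alpha_t=1$. Write $\bar r_t:=\sum_m\rho_{t,m}$, $Z_t:=Z(\rho_t)$ and $\gamma_t:=\gamma(\bar r_t)$.

Let $\mathcal E$ be the event that, for every $t\le T$:

- $|U_t-Z_t|\le Z_t/2$;
- $|\hat\rho_{t,m}-\tilde\rho_{t,m}|\le\eta$ for all $m$;
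- batch $t$ contains a word with at most $2\bar r_t$ mismatches.

**Lemma 6.** *For either training rule,*
$$\mathbb P(\mathcal E^c)\le\frac{4T(M+1)\Gamma}{B\eta^2}+T2^{-B}.$$
*On $\mathcal E$, either $x^*$ is sampled, or $\bar r_t\ge1/2$ for all $t\le T$ and, for all $t<T$,*
$$\bar r_{t+1}\le\Big(1-\frac{\alpha_t\gamma_t}{2v}\Big)\bar r_t,\qquad\log\frac{Z_{t+1}}{Z_t}\ge2\alpha_t\min\{1,\bar r_t/\kappa\}.\tag{11}$$

*Proof.* Condition on the earlier batches. By Lemma 5, $U_t-Z_t$ and each $U_t(\hat\rho_{t,m}-\tilde\rho_{t,m})$ are averages of $B$ independent centered variables with variance at most $\Gamma Z_t^2$. Apply Chebyshev's inequality with deviation $\eta Z_t/2$ to these $M+1$ averages. By Markov's inequality, the third condition fails with probability at most $2^{-B}$. A union bound gives the first claim.

On $\mathcal E$, if some $\bar r_t<1/2$, then batch $t$ contains $x^*$. Suppose otherwise. If $\rho_{t,m}\le1-1/v$, Lemma 5 and $\eta\le\gamma_t/(2v)$ give
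$$\hat\rho_{t,m}\le(1-\gamma_t/v)\rho_{t,m}+\eta\le1-1/v.$$
By induction, $\rho_{t,m}\le1-1/v$ throughout, and
$$\rho_{t,m}-\rho_{t+1,m}\ge\alpha_t(\gamma_t\rho_{t,m}/v-\eta).$$
Summing over $m$ and using $M\eta\le\gamma_t\bar r_t/(2v)$ proves the first inequality in (11).

On the segment from $\rho_t$ to $\rho_{t+1}$ we thus have $\bar r\le\bar r_t$, so $\gamma_t\le g_m\le2$. Integrating the gradient of $\log Z$ along this segment gives
$$\log\frac{Z_{t+1}}{Z_t}\ge\alpha_t\Big(\frac{\gamma_t^2\bar r_t}v-2M\eta\Big)\ge\frac{\alpha_t\gamma_t^2\bar r_t}{2v}=2\alpha_t\min\{1,\bar r_t/\kappa\}.\qquad\square$$

### C.3 Main results

*Proof of Theorem 3.* Take
$$\kappa:=A^2\max\{1,16\sigma^2/\log N\},\qquad B:=\lfloor N^{3/4}\rfloor,\qquad T:=\lfloor N^{1/4}\rfloor.$$
Then $\Gamma=O(N^{1/8})$. Since $\sigma\le M$, we also have $1/\gamma_*=O(M)$ and $1/\eta=O(M^3)$. So $\mathbb P(\mathcal E^c)=O(M^7N^{-3/8})$, which is at most $N^{-1/4}$ for $N\ge M^C$. We work on $\mathcal E$ and may assume (11). In particular, $\bar r_t$ is non-increasing and $Z_t$ is non-decreasing.

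We first show by induction that $Z_{t+1}\ge W_t/3$ as long as $\bar r_t\ge\kappa$. If $\alpha_t\ge1/2$, which includes $t=1$, then $Z_{t+1}\ge Z_t\ge2U_t/3\ge W_t/3$. If $\alpha_t<1/2$, then (11) and the induction hypothesis give
$$Z_{t+1}\ge e^{2\alpha_t}W_{t-1}/3=e^{2\alpha_t}(1-\alpha_t)W_t/3\ge W_t/3.$$
It follows that $U_{t+1}\ge W_t/6$, and hence $\alpha_{t+1}\ge1/7$.

So $\bar r_t$ contracts by a factor of at most $1-\gamma_*/(14v)$ per round until it falls below $\kappa$. This happens by round $T_0:=\lceil14v\log M/\gamma_*\rceil+1$, and $T_0\le\sqrt T$ for $N\ge M^C$.

From then on, $\gamma_t=2\sqrt{v/\kappa}$. Monotonicity of $Z_t$ gives $W_t\le3tZ_t/2$, so $\alpha_t\ge1/(3t)$. By (11) and $T\ge N^{1/5}$,
$$\bar r_T\le\kappa\,(T/T_0)^{-1/(3\sqrt{v\kappa})}\le\kappa\,N^{-1/(30\sqrt{v\kappa})}.$$
On $\mathcal E$ we have $r_N\le2\bar r_T$, and $\kappa=\Theta(\bar\kappa)$. $\square$

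*Proof of Proposition 1.* Take $\kappa:=A^2\max\{1,\sigma^2\}$, so that $\Gamma=O(1)$. Let $T:=\lceil2v\log(2M)/\gamma_*\rceil+2$ and $B:=\lceil CTM/\eta^2\rceil$. Both are polynomial in $M$ and $1+\sigma$, and $\mathbb P(\mathcal E)\ge0.9$ for large $C$. With $\alpha_t=1$, (11) would imply $\bar r_T<1/2$. The second alternative of Lemma 6 is therefore impossible, and $x^*$ is sampled on $\mathcal E$. $\square$

*Proof of Corollary 2.* For the lower bounds we use Theorem 2 with $\delta=1/4$, so that $\Lambda=\log(16N)$.

(a) Since $\varepsilon\ge\sigma^{4/3}$, we have $\sigma^2/\varepsilon\le\sqrt\varepsilon$. Theorem 2 thus applies whenever $\Lambda\le c'\sigma^2/\varepsilon$, for a small constant $c'$. As $\sigma^2/\varepsilon\ge(\log M)/c$, choosing $c$ small gives $\log N_*(\varepsilon)\ge c'\sigma^2/(2\varepsilon)$.

For the upper bound, take $N:=\lceil\exp(C'\sigma^2/\varepsilon)\rceil$ with $C'$ large. The hypotheses imply $\sigma\le M$ and $N\ge M^C$. They also force $\varepsilon$ to exceed any given constant once $c$ is small. Theorem 3 then gives $r_N\le C\max\{1,\varepsilon/C'\}\le\varepsilon$.

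(b) Take $\varepsilon$ to be a small constant multiple of $\sigma^{4/3}\le M$. Theorem 2 applies whenever $\Lambda\le c'\sigma^{2/3}$, which gives the lower bound.

For the upper bound, take $N:=\lceil\exp(C'(\sigma\log\sigma)^{2/3})\rceil$. The lower bound on $\sigma$ ensures $N\ge M^C$ and $\bar\kappa=\sigma^2/\log N$. Then $\log N/\sqrt{\bar\kappa}\ge(C')^{3/2}\log\sigma$, and Theorem 3 gives
$$r_N\le C\sigma^{2-c(C')^{3/2}}<1$$
for large $C'$. Since $r_N$ is a non-negative integer, it is zero. $\square$
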